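\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\init}{\textnormal{\textsc{Init}}}
\newcommand{\upd}{\textnormal{\textsc{Upd}}}
\newcommand{\agg}{\textnormal{\textsc{Agg}}}
\newcommand{\mes}{\textnormal{\textsc{Msg}}}
\newcommand{\readout}{\textnormal{\textsc{Read}}}
\newcommand{\rawl}{\mathsf{rawl}_2}
\newcommand{\Nb}{\mathsf{N}}
\newcommand{\lms}{\{\!\!\{}
\newcommand{\rms}{\}\!\!\}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vz}{\bm{z}}
\newcommand{\mW}{\bm{W}}
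\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\relu}{ReLU}

\title{A Short Proof of the Relational Weisfeiler-Leman\\
Characterization of Link Prediction via Base Expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional message passing neural networks are a standard tool for link
prediction on knowledge graphs. Huang, Romero, Ceylan, and Barcel\'o
characterized their power to distinguish pairs of nodes by a relational
Weisfeiler-Leman test. We give a short, self-contained proof of this theorem.
The network that simulates the test is a single explicit recurrence on
integers, and it is correct because base expansions are unique. One induction
gives both the upper and the lower bound, for every history function. A change
of coordinates then yields the concrete architectures of the original paper.
We also settle the scope of the upper bound in the presence of global readout:
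it holds for pairs with a common source node, and we determine exactly when it
fails for other pairs.
\end{abstract}

\section{Introduction}

Graph neural networks compute node representations by repeatedly passing
messages along edges, and their ability to tell nodes apart is that of the
Weisfeiler-Leman (WL) test~\cite{morris,xu}. Link prediction on knowledge
graphs calls for representations of \emph{pairs} of nodes. Architectures such
as NBFNets~\cite{zhu} obtain them by conditioning the computation on a source
node. Huang et al.~\cite{huang} formalized this idea as \emph{conditional
message passing neural networks} (C-MPNNs). Their main theorem
\cite[Theorem~5.1]{huang} says that a test called $\rawl$ bounds the power of
every C-MPNN, and that some C-MPNN matches the test round by round.

The work in such a theorem lies in the simulation. A sum of features
determines the multiset of its summands only if the features have a special
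form, and summing destroys that form. Earlier proofs therefore \emph{re-encode}
the features after every round, and must show that a suitable re-encoding
exists. We avoid this step by using natural numbers as features: a sum of
powers with natural exponents records those exponents in its digits, and is
again a natural number, ready to be an exponent in the next round.

This paper makes three contributions:
\begin{itemize}[leftmargin=*]
\item We prove the characterization from two lemmas of a few lines each
(Theorem~\ref{thm:main}). The simulating network has dimension one and repeats
one smooth layer, given in closed form, that depends only on the numbers of
nodes and relation types. No external result is used.
\item We deduce that the lower bound holds for the \emph{basic} model
of~\cite{huang} with each of its three message functions. This includes the
activation, bias, and dimension of the original construction
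(Corollary~\ref{cor:basic}).
\item With global readout, the upper bound is stated in~\cite{huang} for all
pairs but argued for pairs with the same source. We show that the unrestricted
statement is false (Remark~\ref{rem:counter}) and give the exact condition
that replaces it (Proposition~\ref{prop:readout}).
\end{itemize}

\section{Related work and motivation}

The original proof~\cite[Appendices A.1 and A.2]{huang} has three stages. Two
propositions transfer networks and tests to an auxiliary graph on pairs of
nodes. Two more, each proved by induction, compare a family of
history-dependent tests. Finally, two lemmas construct weight matrices, round
by round, that return the features to a fixed linearly independent set. The
last stage follows Morris et al.~\cite{morris} and Barcel\'o et
al.~\cite{barcelo}. An analogous characterization was later obtained for
relational hypergraphs~\cite{hyper}.

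For graphs with a single relation, two shorter simulations are known; see
\cite{grohe,kuusisto} for surveys. The first is due to Xu et
al.~\cite[Lemma~5]{xu}, building on~\cite{zaheer}, and is spelled out by
Geerts et al.~\cite[Section~3.2]{geerts}. It encodes a multiset as
$\sum_x N^{-Z(x)}$, where $Z$ enumerates the possible features. The
enumeration has to be applied again in every round, and an interpolation or
approximation step is needed to make it part of a differentiable layer. The
second is the proof by Bravo et al.~\cite{bravo} of a result of Amir et
al.~\cite{amir}. It keeps one-dimensional features linearly independent over
$\mathbb{Q}$, and restores independence in each round through a lemma on the
zeros of analytic functions. Neither treats history functions.

Our proof is closest to that of Xu et al., from which we take the idea of
storing multiplicities as digits. Feeding the sum back as an exponent is the
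idea behind Ackermann's coding of hereditarily finite sets~\cite{ackermann},
and the relation weights $(n+1)^r$ already appear in~\cite{huang}. Our
observation is that, once these are combined, the coding formula is itself a
C-MPNN layer. The theorem then needs no enumeration of features,
interpolation, linear independence, or generic choice of parameters. We also
work on pairs directly, and replace the history-dependent tests by one
identity. The threshold matrices of~\cite{morris} appear only in the
corollary, for sign and ReLU activations. One ReLU layer per round was first
achieved, for a single relation, in~\cite{geerts}.

\section{Background}

\subsection{Knowledge graphs and refinements}

\textbf{Knowledge graphs.} We consider finite knowledge graphs
$G=(V,E,R,\eta)$ with $n\geq1$ nodes, relation types $R=\{1,\dots,m\}$, a set
of facts $E\subseteq R\times V\times V$, and a coloring $\eta$ of $V^2$. We
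set $\mathcal{N}_r(v)=\{w\mid r(w,v)\in E\}$. The coloring has \emph{target
node distinguishability} if $\eta(u,u)\neq\eta(u,v)$ whenever $u\neq v$. The
node features in~\cite{huang} play no role in the theorem, so we omit them.

\textbf{Refinements.} For functions $g,g'$ with the same domain, $g\preceq g'$
means that $g(x)=g(y)$ implies $g'(x)=g'(y)$, or equivalently that
$g'=\psi\circ g$ for some $\psi$. We write $g\equiv g'$ if this holds in both
directions, and $(g,g')$ for the function $x\mapsto(g(x),g'(x))$.

\textbf{Neighborhood multisets.} For a function $g$ on $V^2$, or on
$U\times V$ with $U\subseteq V$, define
\[
\Nb g(u,v)=\lms (g(u,w),r)\mid r\in R,\ w\in\mathcal{N}_r(v)\rms
\]
on the same domain. Applying $\psi$ to the first entry of each element shows
that
\begin{equation}\label{eq:mono}
g\preceq g'\quad\Longrightarrow\quad \Nb g\preceq\Nb g'.
\end{equation}

\subsection{Conditional message passing neural networks}

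\textbf{The general model.} Fix a query relation $q\in R$ with vector $\vz_q$.
A C-MPNN with $T$ layers computes $\vh_q^{(0)}(u,v)=\init(u,v,q)$ and, for
$0\leq t<T$,
\begin{align*}
\vh_q^{(t+1)}(u,v)=\upd\Big(\vh_q^{(f(t))}(u,v),\
&\agg\big(\lms\mes_r(\vh_q^{(t)}(u,w),\vz_q)\mid r\in R,\
  w\in\mathcal{N}_r(v)\rms\big),\\
&\readout\big(\lms\vh_q^{(t)}(u,w)\mid w\in V\rms\big)\Big).
\end{align*}
We call $u$ the \emph{source}. The component functions are differentiable and
may vary with the layer, and $\init$ has target node distinguishability. The
network is \emph{without global readout} if the last argument is absent. The
\emph{history function} $f\colon\mathbb{N}\to\mathbb{N}$ satisfies
$f(t)\leq t$. It is also required to be non-decreasing in~\cite{huang}, which
we do not need.

\textbf{The basic model.} Here features lie in $\mathbb{R}^d$ and the layers
have the form
\[
\vh_q^{(t+1)}(u,v)=\sigma\Big(\mW^{(t)}\Big(\vh_q^{(f(t))}(u,v)
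+\sum_{r\in R}\sum_{w\in\mathcal{N}_r(v)}
\mes_r(\vh_q^{(t)}(u,w),\vz_q)\Big)-\vb\Big),
\]
where $\sigma$ acts entrywise and $\mes_r(\vh,\vz_q)$ is one of
$\vh*\mW_r\vz_q$, $\vh*\vb_r$, and $\mW_r\vh$, with $*$ the entrywise product.
As in the proof in~\cite{huang}, we allow a bias $\vb$ and the non-smooth
activations $\sign$ and $\relu$, and we may choose how $\init$ encodes $\eta$.

\section{Characterizing the expressive power}

\subsection{The relational Weisfeiler-Leman characterization}

The \emph{relational asymmetric local $2$-WL test} is defined, for an
injective map $\tau$, by
\[
\rawl^{(0)}=\eta,\qquad
\rawl^{(t+1)}=\tau\circ\big(\rawl^{(t)},\ \Nb\,\rawl^{(t)}\big).
\]

\begin{theorem}[Huang et al.~\cite{huang}]\label{thm:main}
Let $G=(V,E,R,\eta)$ be a knowledge graph whose coloring has target node
distinguishability, and let $q\in R$.
\begin{enumerate}[leftmargin=.7cm]
\item Every C-MPNN with $T$ layers and $\init\equiv\eta$ satisfies
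$\rawl^{(t)}\preceq\vh_q^{(t)}$ for $0\leq t\leq T$. Without global readout
this holds on $V^2$, and with global readout it holds on $\{u\}\times V$ for
each $u\in V$.
\item For every $T\geq0$ and every history function $f$, some C-MPNN without
global readout, with $T$ layers and history function $f$, satisfies
$\rawl^{(t)}\equiv\vh_q^{(t)}$ on $V^2$ for $0\leq t\leq T$.
\end{enumerate}
\end{theorem}

The network for item (2) is the following. Put $k=n+1$ and $K=k^{m+1}$. Number
the colors of $\eta$ as $1,2,\dots$, let $h^{(0)}(u,v)$ be the number of
$\eta(u,v)$, and set
\begin{equation}\label{eq:net}
\boxed{\ h^{(t+1)}(u,v)=K^{h^{(f(t))}(u,v)}
+\sum_{r\in R}\ \sum_{w\in\mathcal{N}_r(v)}k^{r}\,K^{h^{(t)}(u,w)}.\ }
\end{equation}
The proof rests on two observations. The base-$k$ digits of this integer list
an earlier color of the pair together with the current colors of its
neighbors. Moreover, given the current colors of the neighbors, an earlier
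color of the pair is as informative as its current one. The complete argument
is in Appendix~\ref{app:main}.

\subsection{Basic model architectures}

In the coordinates $y=K^h$, the recurrence~\eqref{eq:net} is already a basic
model, with activation $\exp$ and the single weight $\ln K$. Other activations
only require other coordinates (Appendix~\ref{app:basic}).

\begin{corollary}\label{cor:basic}
Item (2) of Theorem~\ref{thm:main} holds for the basic model, with any of the
three message functions, in each of the following settings:
\begin{enumerate}[(a),leftmargin=.9cm]
\item $\sigma=\exp$, $d=1$, no bias, and the same weights in all layers;
\item $\sigma\in\{\relu,\sign\}$, $d\leq(T+1)n^2$, $\vb=\mathbf{1}$, and the
same weights in all layers;
\item $\sigma=\sign$, $d=n^2$, and $\vb=\mathbf{1}$.
\end{enumerate}
\end{corollary}

Setting (c) is that of the network constructed in~\cite{huang}.

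\subsection{The effect of global readout}

Theorem~\ref{thm:main} differs from the printed statement in~\cite{huang} in
one respect: there, item (1) with global readout is not restricted to a common
source. The argument given for that case, at the end
of~\cite[Appendix~A.2]{huang}, compares only pairs $(u,v)$ and $(u,v')$. The
restriction cannot be dropped.

\begin{remark}\label{rem:counter}
Let $V=\{u_1,u_2,u_3\}$, let $r(u_1,u_2)$ be the only fact, and let
$\eta(u,v)$ be $1$ if $u=v$ and $0$ otherwise. Since $u_1$ and $u_3$ have no
incoming facts, $\rawl$ never separates $(u_1,u_1)$ from $(u_3,u_3)$. Now take
$\init=\eta$, a first layer that outputs the sum over $\mathcal{N}_r(v)$, and
a second layer that outputs the sum readout. The output at $(u,v)$ is the
out-degree of $u$, which is $1$ for the first pair and $0$ for the second.
\end{remark}

The same phenomenon separates color refinement from $1$-WL on nodes of
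different graphs~\cite[Section~V]{grohe}. What the readout adds is precisely
the color histogram of the source,
$\rho^{(t)}(u)=\lms\rawl^{(t)}(u,w)\mid w\in V\rms$, as we show in
Appendix~\ref{app:readout}.

\begin{proposition}\label{prop:readout}
In the setting of Theorem~\ref{thm:main}, let $t\geq0$ and suppose that
$\rawl^{(t+1)}(u,v)=\rawl^{(t+1)}(u',v')$. Then
$\vh_q^{(t+1)}(u,v)=\vh_q^{(t+1)}(u',v')$ holds for all C-MPNNs with
$\init\equiv\eta$ and at least $t+1$ layers, global readout allowed, if and
only if $\rho^{(t)}(u)=\rho^{(t)}(u')$.
\end{proposition}

\section{Outlook and limitations}

The characterization of C-MPNNs by $\rawl$ follows from the monotonicity
property~\eqref{eq:mono} and the uniqueness of base expansions. The price of
never re-encoding is that the integers in~\eqref{eq:net} grow like a tower of
exponentials. This is harmless for the theorem, which places no bound on
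precision, but the recurrence is not meant to be implemented.
Corollary~\ref{cor:basic}(c) avoids the growth by using weights that depend on
the graph. Our layer also depends on $n$, as the theorem permits, whereas the
construction in~\cite{bravo} serves graphs of all sizes and all non-polynomial
analytic activations. Finally, the logical characterizations in~\cite{huang}
are separate results that we do not address.

\begin{thebibliography}{99}

\bibitem{ackermann} W.~Ackermann.
Die Widerspruchsfreiheit der allgemeinen Mengenlehre.
\emph{Mathematische Annalen}, 114:305--315, 1937.

\bibitem{amir} T.~Amir, S.~J.~Gortler, I.~Avni, R.~Ravina, and N.~Dym.
Neural injective functions for multisets, measures and graphs via a finite
witness theorem. In \emph{NeurIPS}, 2023.

\bibitem{barcelo} P.~Barcel\'o, M.~Galkin, C.~Morris, and M.~Romero.
Weisfeiler and Leman go relational. In \emph{LoG}, 2022. arXiv:2211.17113.

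\bibitem{bravo} C.~Bravo, A.~Kozachinskiy, and C.~Rojas.
On dimensionality of feature vectors in MPNNs. arXiv:2402.03966, 2024.

\bibitem{geerts} F.~Geerts, F.~Mazowiecki, and G.~A.~P\'erez.
Let's agree to degree: Comparing graph convolutional networks in the
message-passing framework. arXiv:2004.02593, 2020.

\bibitem{grohe} M.~Grohe.
The logic of graph neural networks. In \emph{LICS}, 2021. arXiv:2104.14624.

\bibitem{huang} X.~Huang, M.~Romero, \.I.~\.I.~Ceylan, and P.~Barcel\'o.
A theory of link prediction via relational Weisfeiler-Leman on knowledge
graphs. In \emph{NeurIPS}, 2023. arXiv:2302.02209.

\bibitem{hyper} X.~Huang, M.~Romero, P.~Barcel\'o, M.~M.~Bronstein, and
\.I.~\.I.~Ceylan. Link prediction with relational hypergraphs.
\emph{TMLR}, 2025. arXiv:2402.04062.

\bibitem{kuusisto} A.~Kuusisto and C.~Lutz.
Where modal logic meets machine learning: Graph neural networks.
arXiv:2612.02011, 2026.

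\bibitem{morris} C.~Morris, M.~Ritzert, M.~Fey, W.~L.~Hamilton, J.~E.~Lenssen,
G.~Rattan, and M.~Grohe. Weisfeiler and Leman go neural: Higher-order graph
neural networks. In \emph{AAAI}, 2019.

\bibitem{xu} K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka.
How powerful are graph neural networks? In \emph{ICLR}, 2019.

\bibitem{zaheer} M.~Zaheer, S.~Kottur, S.~Ravanbakhsh, B.~P\'oczos,
R.~Salakhutdinov, and A.~Smola. Deep sets. In \emph{NeurIPS}, 2017.

\bibitem{zhu} Z.~Zhu, Z.~Zhang, L.-P.~Xhonneux, and J.~Tang.
Neural Bellman-Ford networks: A general graph neural network framework for
link prediction. In \emph{NeurIPS}, 2021.

\end{thebibliography}

\appendix
\section{Proofs of technical statements}

Throughout, we abbreviate $c^{(t)}=\rawl^{(t)}$ and $h^{(t)}=\vh_q^{(t)}$, and
keep $k=n+1$ and $K=k^{m+1}$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The first lemma takes care of the history function.

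\begin{lemma}\label{lem:history}
For all $0\leq s\leq t$, we have $c^{(t+1)}\equiv(c^{(s)},\Nb c^{(t)})$.
\end{lemma}
\begin{proof}
For $s=t$ this is the definition of the test. For $s<t$ we have
$c^{(t)}\preceq c^{(s)}$, since each round refines the previous one. Hence
$\Nb c^{(t)}\preceq\Nb c^{(s)}$ by~\eqref{eq:mono}, and
\[
(c^{(s)},\Nb c^{(t)})\equiv(c^{(s)},\Nb c^{(s)},\Nb c^{(t)})
\equiv(c^{(s+1)},\Nb c^{(t)}).
\]
We can thus increase $s$ until it reaches $t$.
\end{proof}

The second lemma says that the layer~\eqref{eq:net} loses no information.

\begin{lemma}\label{lem:digits}
For $g',g\colon V^2\to\mathbb{N}$, let
\[
S[g',g](u,v)=K^{g'(u,v)}
+\sum_{r\in R}\sum_{w\in\mathcal{N}_r(v)}k^rK^{g(u,w)}.
\]
Then $S[g',g]\equiv(g',\Nb g)$.
\end{lemma}
\begin{proof}
The powers $k^rK^i=k^{(m+1)i+r}$, for $i\in\mathbb{N}$ and $0\leq r\leq m$,
are distinct. In the sum, $K^i$ occurs once if $g'(u,v)=i$ and otherwise not
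at all. For $r\geq1$, the power $k^rK^i$ occurs as often as $(i,r)$ occurs in
$\Nb g(u,v)$. All these counts are at most $n<k$, so they are the base-$k$
digits of the sum. An integer and its digits determine each other.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For item (1) we use strong induction on $t$, starting from
$c^{(0)}\equiv h^{(0)}$. The step is
\begin{equation}\label{eq:chain}
c^{(t+1)}\ \equiv\ \big(c^{(f(t))},\Nb c^{(t)}\big)\ \preceq\
\big(h^{(f(t))},\Nb h^{(t)}\big)\ \preceq\ h^{(t+1)}.
\end{equation}
The first relation is Lemma~\ref{lem:history}. The second is the induction
hypothesis together with~\eqref{eq:mono}. The third holds because a layer
without readout computes $h^{(t+1)}(u,v)$ from $h^{(f(t))}(u,v)$ and
$\Nb h^{(t)}(u,v)$. With readout, the same chain is valid on $\{u\}\times V$,
where the readout term is constant.

For item (2) take the network~\eqref{eq:net}. It is a C-MPNN without readout,
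with sum aggregation and the smooth functions $\mes_r(x,\vz_q)=k^rK^x$ and
$\upd(x,y)=K^x+y$. Its initialization is equivalent to $\eta$, and so has
target node distinguishability. All its features are positive integers, and
$h^{(t+1)}=S[h^{(f(t))},h^{(t)}]$. Run the same induction with $\equiv$ in
place of $\preceq$. The second relation in~\eqref{eq:chain} is then an
equivalence by the induction hypothesis and~\eqref{eq:mono}, and the third is
an equivalence by Lemma~\ref{lem:digits}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:basic}}\label{app:basic}

With $\vz_q=\mathbf{1}$, $\mW_r=k^r\bm{I}$, and $\vb_r=k^r\mathbf{1}$, each of
the three message functions is multiplication by $k^r$. Let $X$ be the set of
values taken by $h^{(0)},\dots,h^{(T)}$ in~\eqref{eq:net}. It consists of at
most $(T+1)n^2$ positive integers. For (a) and (b), it suffices to find
$\vp,\va\in\mathbb{R}^d$ such that
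\begin{equation}\label{eq:coords}
\phi(x)=\sigma(x\vp-\vb)\quad\text{satisfies}\quad
\va^{\top}\phi(x)=K^x\quad\text{for all }x\in X.
\end{equation}
Indeed, $\phi$ is then injective on $X$. For $g',g\colon V^2\to X$, the basic
layer with matrix $\vp\va^\top$ maps the inputs $\phi\circ g'$ and
$\phi\circ g$ to $\sigma(S[g',g]\,\vp-\vb)=\phi\circ S[g',g]$. Started from
$\phi\circ h^{(0)}$, the model therefore computes
$\phi\circ h^{(t)}\equiv c^{(t)}$ for all $t\leq T$.

For (a), take $\vp=\ln K$ and $\va=1$.

For (b), list $X$ as $x_1<\dots<x_d$ and put $p_j=1/(x_j-\frac12)$. Then
$x_ip_j-1$ is positive for $j\leq i$ and negative for $j>i$. For $\relu$, the
matrix with rows $\phi(x_1),\dots,\phi(x_d)$ is thus triangular with positive
diagonal. For $\sign$, it becomes so when its first column, which is
$\mathbf{1}$, is added to the other columns. In both cases it is invertible,
so some $\va$ satisfies~\eqref{eq:coords}.

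For (c), we replace each integer by its rank. Take the $\phi$ and $\va$ that
the preceding paragraph gives for $\sign$ and $X=\{1,\dots,n^2\}$, so that
$\phi(i)$ has $1$ in its first $i$ entries and $-1$ in the rest. Start from
$\phi\circ g^{(0)}$ with $g^{(0)}=h^{(0)}$. Suppose that the features at each
layer $s\leq t$ are $\phi\circ g^{(s)}$, where $g^{(s)}\colon V^2\to X$ and
$g^{(s)}\equiv c^{(s)}$. By~\eqref{eq:mono} and the two lemmas,
$S=S[g^{(f(t))},g^{(t)}]$ is equivalent to $c^{(t+1)}$. Let
$y_1<\dots<y_\ell$ be its values, so $\ell\leq n^2$, and set
$g^{(t+1)}(u,v)=i$ when $S(u,v)=y_i$. Choose $\mW^{(t)}=\vp'\va^\top$, where
$p'_j=1/(y_j-\frac12)$ for $j\leq\ell$ and $p'_j=0$ otherwise. The layer
outputs $\sign(S\,\vp'-\mathbf{1})=\phi\circ g^{(t+1)}$, and
$g^{(t+1)}\equiv S\equiv c^{(t+1)}$. \qed

\subsection{Proof of Proposition~\ref{prop:readout}}\label{app:readout}

Suppose that $\rho^{(t)}(u)=\rho^{(t)}(u')$, and run the
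induction~\eqref{eq:chain} on $D=\{u,u'\}\times V$. At step $s\leq t$, the
induction hypothesis gives $c^{(t)}\preceq c^{(s)}\preceq h^{(s)}$ on $D$, so
$h^{(s)}=\psi\circ c^{(t)}$ there for some $\psi$. The multisets passed to
$\readout$ for $u$ and for $u'$ are the images of $\rho^{(t)}(u)$ and
$\rho^{(t)}(u')$ under $\psi$, and hence are equal. The readout term is
therefore constant on $D$, and~\eqref{eq:chain} gives
$c^{(s+1)}\preceq h^{(s+1)}$ on $D$. The case $s=t$ is the claim.

Conversely, suppose that $\rho^{(t)}(u)\neq\rho^{(t)}(u')$. Follow $t$ layers
of~\eqref{eq:net} by a layer that outputs the readout
$\sum_{w\in V}k^{h^{(t)}(u,w)}$. The base-$k$ digits of this number are the
multiplicities of the values $h^{(t)}(u,w)$. Since $h^{(t)}\equiv c^{(t)}$ on
$V^2$, the outputs for the sources $u$ and $u'$ differ. \qed

\end{document}
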